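# A Sharp Cube Law for Approximately Sparse Non-negative Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The convolution $A\star B$ of two non-negative vectors is approximately $k$-sparse if $k$ of its entries are at least $c_1$ and the rest are at most $c_2<c_1$. Algorithms for such instances treat the gap and the count $k$ as separate promises. We ask when the gap already limits the count. Consider ordinary (non-cyclic) convolution of non-negative vectors of Euclidean norm at most $1$, with $0\le c_2<c_1<1$. We show that $k$ is bounded independently of the dimension if and only if $c_2<c_1^3$. More precisely,
$$c_1\le \sqrt{c_2/c_1}+\frac{13}{\ln (k+1)}.$$
For $c_2\le c_1^3/4$ this gives $k<e^{26/c_1}$, which is optimal up to the constant $26$. Earlier dimension-free bounds come from the Littlewood problem and allow signed vectors, but they need $c_2$ to be exponentially small in $1/c_1$.

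## 1 Introduction

Convolving two non-negative vectors is a basic step in string matching, subset sum and many other algorithms. The Fast Fourier Transform does it in $O(n\log n)$ time. When the result has only $k$ non-zero entries, time near-linear in $k$ is possible [CH02, BFN21]. Li, Song and Zhang [LSZ23] proposed to let the other entries be small instead of zero. They take $c_1=\Omega(1)$ and $c_2=o(n^{-2})$ in the following assumption. We leave both thresholds free.

**Assumption 1.1** (Approximate sparsity). *Let $A,B\in\mathbb R_+^n$ and $0\le c_2<c_1$. Exactly $k\ge1$ entries of $A\star B$ are at least $c_1$, and every other entry is at most $c_2$.*

This assumption makes two promises: no entry lies between $c_2$ and $c_1$, and only $k$ entries lie above that gap. We study how they are related.

> *How wide must the gap be before it forces $k$ to be small?*

Some normalization is needed, since $B=(1)$ lets $A\star B$ be any non-negative vector. We use the scale-free parameters
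$$M:=\|A\|_2\|B\|_2/c_1,\qquad \epsilon:=c_2/c_1 .$$
Thus a large entry is a shift at which $A$ and the reversal of $B$ have correlation at least $1/M$.

When $\epsilon=0$, the solution of the Littlewood conjecture [Kon81, MPS81] gives $k\le e^{O(M)}$. The same holds if the small entries have bounded total Euclidean norm, as in [LSZ23]. The question is harder when $\epsilon$ does not shrink with $n$, because the small entries can then carry almost all of the norm of $A\star B$. The results we know for this case need $\epsilon\le e^{-\Omega(M)}$. We show that for non-negative vectors the threshold is exactly $\epsilon=M^{-2}$. For unit vectors, this reads $c_2=c_1^3$.

Our results, all for non-negative vectors and non-cyclic convolution, are the following.

- If $\epsilon<M^{-2}$, then $k<\exp(13M/(1-M\sqrt\epsilon))$. This follows from an inequality that also allows entries inside the gap, and that covers all pairs of finite conjugate norms (Theorem 4.5).
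- If $M^{-2}\le\epsilon<1$, then every $k$ occurs with parameters at most $M$ and $\epsilon$, even for $0/1$ vectors (Lemma 5.2).
- The least possible $M$ is $\Theta(\min\{\ln(k+1),\epsilon^{-1/2}\})$ for all $k\ge1$ and $0\le\epsilon<1$. It is $(1-o(1))\epsilon^{-1/2}$ when $\sqrt\epsilon\ln k\to\infty$, and $\frac2\pi\ln k+O(1)$ when $\epsilon=0$ (Theorem 5.1).

These results describe which instances exist. They do not give a faster algorithm, and the bound on $k$ improves on the trivial bound $2n-1$ only when $M=O(\log n)$.

**Roadmap.** Section 2 reviews earlier work. Section 3 fixes notation and states the main theorems. Section 4 proves the bound on $k$, and Section 5 proves that it is sharp. Section 6 lists what remains open.

## 2 Related Work

**Sparse convolution.** Output-sensitive algorithms for the exact problem appear in [CH02, BFN21, JX24]. Besides [LSZ23], recent work on noisy outputs includes estimating the entries of a convolution [FKN26] and recovering the large entries of a matrix product [BFN26]. These papers address running time. We have not seen the question above asked for non-negative vectors.

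**The Littlewood problem and gaps in Fourier coefficients.** The trigonometric polynomial with coefficients $(A\star B)/c_1$ has $L^1$ norm at most $M$, by Cauchy–Schwarz. McGehee, Pigno and Smith [MPS81] proved that if such a polynomial has non-zero coefficients $f_1,\dots,f_k$, in order, then $\sum_j|f_j|/j=O(M)$. See [BG26] for recent developments.

Coefficients that are either large or small, but not necessarily zero, were studied by de Leeuw and Katznelson [dLK70] and by Ramsey and Wells [RW77]. Their line of work bounds $k$ once $\epsilon\le e^{-CM^2}$ for a suitable constant $C$ (see [OW14, Theorem 15]). The statement closest to ours is due to Ohrysko and Wojciechowski [OW14, Lemma 8]. It gives $k\le e^{O(M)}$ when $\epsilon$ is doubly exponentially small in $M$.

In the other direction, Méla [Mél82] constructed measures of norm $O(\log(1/\epsilon))$ whose Fourier coefficients equal $1$ on an arbitrarily large lacunary set and have modulus at most $\epsilon$ elsewhere. So an argument that uses only the $L^1$ bound needs $\epsilon\le e^{-\Omega(M)}$. Reaching $M^{-2}$ requires non-negativity.

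**Walk inequalities.** The exponent $3$ comes from the classical lower bound on the number of three-step walks in a graph [AWM60, BR65]. For large entries at $x,y,z$, that bound makes the entry at $x+z-y$ at least $c_1/M^2$ on average. This alone does not bound $k$: when the large entries fill an interval, $x+z-y$ often lies in the same interval.

We therefore keep only triples with $x,z\le y$. Using the order of $\mathbb Z$ in this way goes back to Cohen [Coh60] and Davenport [Dav60], and our weights are those of [MPS81]. The new step is a walk inequality for ordered triples that loses nothing in the threshold (Lemma 4.2). Its proof uses the entropy method, in the style of [Rad97, KR11].

## 3 Preliminary

**Notations.** We write $[k]=\{1,\dots,k\}$. A vector is a finitely supported function on $\mathbb Z$, and $(A\star B)(u)=\sum_aA(a)B(u-a)$. Translating $A$ or $B$ changes none of our parameters, so negative indices are harmless. The indicator vector of a set $X$ is $\mathbf 1_X$. Entropy $H(\cdot)$ uses natural logarithms, and $\mathbf i$ is the imaginary unit. We read $0^{-1/2}$ as $\infty$.

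**Definition 3.1** (Heavy, middle and light indices). Given $0\le c_2<c_1$, an index $u$ is *heavy* if $(A\star B)(u)\ge c_1$, *light* if $(A\star B)(u)\le c_2$, and *middle* otherwise. We write $k$ for the number of heavy indices and $g$ for the number of middle indices.

Assumption 1.1 is the case $g=0$.

**Definition 3.2** (Cost of a gap). For $k\ge1$ and $0\le\epsilon<1$, let $\Gamma(k,\epsilon)$ be the infimum of $\|A\|_2\|B\|_2$ over all pairs, of any dimension, that satisfy Assumption 1.1 with $c_1=1$ and $c_2=\epsilon$.

**Example 3.3.** For $A=(1,0,0,1,1)$ and $B=(1,1,1,0,1,1,0,0,1)$ we get
$$A\star B=(1,1,1,1,3,3,1,1,3,1,0,1,1).$$
With $c_1=3$ and $c_2=1$, this instance has $k=3$, $g=0$, $M=\sqrt2$ and $\epsilon=1/3$.

The first main result bounds the number of heavy indices.

**Theorem 3.4** (Informal version of Theorem 4.5). *For non-negative $A,B$ with $k\ge1$ heavy indices and $g$ middle indices,*
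$$\frac{c_1}{\|A\|_2\|B\|_2}\le\sqrt{\frac{c_2}{c_1}}+\frac{13}{\ln\big(1+\frac{k}{g+1}\big)}.$$

The second says that both terms on the right are needed.

**Theorem 3.5** (Informal version of Theorem 5.1). *For $k\ge1$ and $0\le\epsilon<1$ we have $\Gamma(k,\epsilon)=\Theta(\min\{\ln(k+1),\epsilon^{-1/2}\})$. Moreover,*

- *$\Gamma(k,\epsilon)\to\epsilon^{-1/2}$ as $k\to\infty$, for each fixed $\epsilon>0$;*
- *$\Gamma(k,0)=\frac2\pi\ln k+O(1)$.*

We need two standard facts about random variables.

**Lemma 3.6.** *Let $\xi$ be a random integer with finite support.*

1. *If $F$ is a non-negative vector that is positive on the support of $\xi$, then $\mathbb E[\ln F(\xi)]+H(\xi)\le\ln\sum_xF(x)$.*
2. *If $F(x)=\Pr[\xi\le x]$, then $\mathbb E[\ln F(\xi)]\ge-1$.*

*Proof.* Part 1 is Jensen's inequality applied to the ratio $F(x)/\Pr[\xi=x]$. For Part 2, each $x$ in the support contributes
$$(F(x)-F(x-1))\ln F(x)\ge\int_{F(x-1)}^{F(x)}\ln t\,dt,$$
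and these integrals add up to $\int_0^1\ln t\,dt=-1$. ∎

In Section 5 we use a special case of the Hilbert inequality of Montgomery and Vaughan [MV74]. We include its short proof.

**Lemma 3.7.** *Let $x\in\mathbb R^\alpha$, $y\in\mathbb R^\beta$ and $N=\alpha+\beta$. Then*
$$\sum_{i\in[\alpha]}\sum_{j\in[\beta]}\frac{x_iy_j}{N\sin(\pi(i+j-1)/N)}\le\|x\|_2\|y\|_2 .$$

*Proof.* Let $\zeta=e^{\pi\mathbf i/N}$. If $z^N=1$ and $z\ne1$, then $\sum_{m=0}^{N-1}(m-\frac{N-1}2)z^m=N/(z-1)$. Taking $z=\zeta^{2u}$ for $u\in[N-1]$ gives
$$\frac1{N\sin(\pi u/N)}=\frac{2\mathbf i}{N^2}\sum_{m=0}^{N-1}\Big(m-\frac{N-1}2\Big)\zeta^{(2m+1)u}.$$
Put $\hat x_m=\sum_ix_i\zeta^{(2m+1)i}$, and define $\hat y_m$ likewise. The double sum is then at most $\frac1N\sum_m|\hat x_m||\hat y_m|$. Since $\sum_m|\hat x_m|^2=N\|x\|_2^2$ and $\sum_m|\hat y_m|^2=N\|y\|_2^2$, Cauchy–Schwarz finishes the proof. ∎

## 4 A wide gap forces sparsity

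In this section we bound one weighted sum of entries of $A\star B$ from both sides. The lower bound uses non-negativity. The upper bound uses the gap and the order of the integers.

We fix exponents $1<p\le2\le q<\infty$ with $1/p+1/q=1$. The main case is $p=q=2$. After dividing $A$ by $c_1$, we may assume $c_1=1$ and $c_2=\epsilon$.

**Definition 4.1** (Weights and ordered sums). Let $C=A\star B$. Let $s_1<\dots<s_k$ be the heavy indices, with $k\ge1$. For $j\in[k]$ define
$$f_j:=C(s_j),\qquad w_j:=\frac1{g+j},\qquad \mu_j:=w_jf_j,\qquad \tau_j:=\sum_{i\le j}\mu_i,$$
$$Z_j:=\sum_{i,l\in[j]}w_iw_l\,C(s_i+s_l-s_j).$$
Also let $\tau_0:=0$, $\tau:=\tau_k$ and $R:=(\|A\|_p\|B\|_q)^{q/2}$.

For $p=q=2$ we have $R=M$. Hölder's inequality gives $1\le f_j\le\|A\|_p\|B\|_q\le R$. The term $i=l=j$ shows that $Z_j>0$.

The first lemma shows that the $Z_j$ are large in geometric mean.

**Lemma 4.2** (Ordered walk inequality). *We have*
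$$\sum_{j=1}^k\mu_j\ln\frac{Z_j}{f_j}\ \ge\ 2\tau\ln\frac{\tau}{eR}.$$

*Proof.* Define
$$P_j(a):=\sum_{i\le j}w_iB(s_i-a),\qquad Q_j(b):=\sum_{l\le j}w_lA(s_l-b).$$
Expanding the product gives
$$\sum_aP_j(a)Q_j(s_j-a)=\sum_{i,l\le j}w_iw_l\sum_aB(s_i-a)A(s_l-s_j+a)=Z_j.\tag{1}$$

Draw a random triple $(J,\xi,\eta)$ with
$$\Pr[J=j,\ \xi=a,\ \eta=s_j-a]=w_jA(a)B(s_j-a)/\tau .$$
This is a probability distribution because $A$ and $B$ are non-negative, and it has $\Pr[J=j]=\mu_j/\tau$. For every $a$ in the support of $\xi$,
$$\Pr[\xi=a]=\frac{A(a)P_k(a)}{\tau},\qquad \Pr[J\le j\mid\xi=a]=\frac{P_j(a)}{P_k(a)}.\tag{2}$$
The same identities hold for $\eta$, with $B$ and $Q_j$ in place of $A$ and $P_j$. Put $\ell:=\mathbb E[\ln A(\xi)]+\mathbb E[\ln B(\eta)]$.

Given $J=j$, the variable $\xi$ equals $a$ with probability $A(a)B(s_j-a)/f_j$. Dropping from Eq. (1) the terms with $A(a)B(s_j-a)=0$, we obtain
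$$\frac{Z_j}{f_j}\ge\mathbb E\Big[\frac{P_j(\xi)\,Q_j(\eta)}{A(\xi)\,B(\eta)}\ \Big|\ J=j\Big].$$
Jensen's inequality now gives
$$\mathbb E[\ln(Z_J/f_J)]\ge\mathbb E[\ln P_J(\xi)]+\mathbb E[\ln Q_J(\eta)]-\ell.\tag{3}$$

Next,
$$
\begin{aligned}
\mathbb E[\ln P_J(\xi)]&\ge\mathbb E[\ln P_k(\xi)]-1\\
&=\ln\tau-H(\xi)-\mathbb E[\ln A(\xi)]-1,
\end{aligned}
$$
where the first step applies Part 2 of Lemma 3.6 to $J$ conditioned on $\xi$, using the second identity in Eq. (2), and the second step uses the first identity in Eq. (2). The analogous bound holds for $\eta$.

Write $h_A:=\ell+H(\xi)$ and $h_B:=\ell+H(\eta)$. Substituting both bounds into Eq. (3) yields
$$\mathbb E[\ln(Z_J/f_J)]\ge2\ln(\tau/e)-h_A-h_B.\tag{4}$$

It remains to bound $h_A+h_B$. Conditioning does not increase entropy, so
$$h_A\ge\ell+H(\xi\mid J)=\mathbb E[\ln f_J]\ge0.$$
Therefore
$$
\begin{aligned}
\frac{h_A+h_B}{q}&\le\frac{h_A}p+\frac{h_B}q\\
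&=\frac{\mathbb E[\ln (A(\xi)^p)]+H(\xi)}p+\frac{\mathbb E[\ln (B(\eta)^q)]+H(\eta)}q\\
&\le\ln\|A\|_p+\ln\|B\|_q,
\end{aligned}
$$
where the first step uses $h_A\ge0$ and $p\le q$, the second step uses $1/p+1/q=1$, and the third step is Part 1 of Lemma 3.6.

Hence $h_A+h_B\le2\ln R$. Inserting this into Eq. (4) and multiplying by $\tau$ proves the lemma. ∎

The second lemma shows that the indices which are not light contribute little to $Z_j$.

**Lemma 4.3** (Few ordered sums are heavy or middle). *Let $N_j$ be the part of the sum $Z_j$ that comes from pairs $(i,l)$ for which $s_i+s_l-s_j$ is heavy or middle. Then*

1. *$Z_j\le\epsilon\tau_j^2+N_j$ for all $j\in[k]$;*
2. *$\sum_{j\le m}w_jN_j\le8\tau_m$ for all $m\in[k]$.*

*Proof.* The light indices contribute at most $\epsilon(\sum_{i\le j}w_i)^2$ to $Z_j$. Since $w_i\le\mu_i$, Part 1 follows.

For Part 2, fix $m$. For an integer $u$, let $T(u)$ be the sum of $w_iw_lw_j$ over all triples with $i,l\le j\le m$ and $s_i+s_l-s_j=u$. Then
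$$\sum_{j\le m}w_jN_j=\sum_{u\text{ heavy or middle}}C(u)T(u).$$

We use three facts.

- Every such triple has $u\le\min\{s_i,s_l\}$, because $s_j\ge\max\{s_i,s_l\}$.
- The values $u,i,l$ determine $j$, and $w_j\le w_{\max\{i,l\}}$.
- By comparison with an integral, $\sum_{l>i}w_l^2\le1/(g+i)$ whenever $i\ge0$ and $g+i\ge1$.

**Case 1.** Suppose that $u=s_r$ is heavy. By the first fact, $i,l\ge r$. In particular $T(u)=0$ if $r>m$. Otherwise,
$$
\begin{aligned}
T(s_r)&\le\sum_{i\ge r}\Big(w_i^3+2w_i\sum_{l>i}w_l^2\Big)\\
&\le3\sum_{i\ge r}w_i^2\\
&\le6w_r,
\end{aligned}
$$
where the first step uses the second fact and the symmetry between $i$ and $l$, and the other two steps use the third fact and $w_i\le1$. So the heavy indices contribute at most $\sum_{r\le m}6w_rf_r=6\tau_m$.

**Case 2.** Suppose that $u$ is middle, so that $g\ge1$. The second fact, and the third fact with $i=0$, give
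$$T(u)\le2\sum_{i\le m}w_i\sum_{l\ge 1}w_l^2\le\frac{2\tau_m}g.$$
There are $g$ middle indices, and each has $C(u)<1$. Together they contribute at most $2\tau_m$.

Adding the two cases proves Part 2. ∎

We now turn this into an upper bound on the quantity in Lemma 4.2.

**Lemma 4.4.** *We have*
$$\sum_{j=1}^k\mu_j\ln\frac{Z_j}{f_j}\ \le\ \int_0^\tau\ln(\epsilon t^2+8)\,dt+0.3\sqrt\epsilon\,R^2 .$$

*Proof.* Let $\phi(t):=\ln(\epsilon t^2+8)$, $\nu_j:=N_j/f_j$ and $\gamma_j:=1/(\epsilon\tau_j^2+8)$. Then
$$\ln(Z_j/f_j)\le\ln(\epsilon\tau_j^2+\nu_j)\le\phi(\tau_j)+\gamma_j(\nu_j-8),\tag{5}$$
where the first step uses Part 1 of Lemma 4.3 and $f_j\ge1$, and the second step uses concavity of the logarithm.

Since $\mu_j\nu_j=w_jN_j$, Part 2 of Lemma 4.3 says that every partial sum $D_m:=\sum_{j\le m}\mu_j(\nu_j-8)$ is at most $0$. The $\gamma_j$ are positive and non-increasing. Summation by parts gives
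$$\sum_{j=1}^k\mu_j\gamma_j(\nu_j-8)=\gamma_kD_k+\sum_{m<k}(\gamma_m-\gamma_{m+1})D_m\le0.\tag{6}$$

By the AM–GM inequality, $0\le\phi'(t)\le\sqrt{\epsilon/8}$ for $t\ge0$. Hence
$$
\begin{aligned}
\sum_j\mu_j\phi(\tau_j)-\int_0^\tau\phi(t)\,dt&=\sum_j\int_{\tau_{j-1}}^{\tau_j}\big(\phi(\tau_j)-\phi(t)\big)\,dt\\
&\le\sqrt{\epsilon/8}\,\sum_j\mu_j^2/2\\
&\le\frac{\pi^2}{12\sqrt8}\sqrt\epsilon\,R^2,
\end{aligned}
$$
where the first step uses $\tau_j-\tau_{j-1}=\mu_j$, the second step uses the bound on $\phi'$, and the third step uses $\mu_j\le R/j$.

The constant $\pi^2/(12\sqrt8)$ is less than $0.3$. Combining this estimate with Eq. (5) and Eq. (6) proves the lemma. ∎

Comparing Lemma 4.2 with Lemma 4.4 gives the main theorem.

**Theorem 4.5** (Formal version of Theorem 3.4). *Let $A,B$ be non-negative vectors and let $0\le c_2<c_1$. Suppose that $A\star B$ has $k\ge1$ heavy indices $s_1<\dots<s_k$ and $g$ middle indices. Let $1<p\le2\le q<\infty$ with $1/p+1/q=1$, and put*
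$$R=(\|A\|_p\|B\|_q/c_1)^{q/2},\qquad\theta=R\sqrt{c_2/c_1}.$$

1. *If $\theta<1$, then*
$$\sum_{j=1}^k\frac{(A\star B)(s_j)}{c_1(g+j)}\le\frac{13R}{1-\theta}.$$
2. *In all cases,*
$$\frac1R\le\sqrt{\frac{c_2}{c_1}}+\frac{13}{\ln\big(1+\frac k{g+1}\big)}.$$

*Proof.* Normalize as above, so that the sum in Part 1 is $\tau$. Assume $\theta<1$ and let $\lambda:=\max\{\theta,1/e\}<1$. The lower bound in Lemma 4.2 equals $\int_0^\tau\ln(t^2/R^2)\,dt$. Therefore
$$
\begin{aligned}
0&\le\int_0^\tau\ln\Big(\theta^2+\frac{8R^2}{t^2}\Big)dt+0.3R\\
&\le2\tau\ln\lambda+\int_0^\infty\ln\Big(1+\frac{8R^2}{\lambda^2t^2}\Big)dt+0.3R\\
&=2\tau\ln\lambda+\frac{\pi\sqrt8\,R}{\lambda}+0.3R,
\end{aligned}
$$
where the first step combines Lemma 4.2, Lemma 4.4 and $\sqrt\epsilon R^2=\theta R\le R$, the second step uses $\theta\le\lambda$, and the third step uses $\int_0^\infty\ln(1+b^2/t^2)\,dt=\pi b$ for $b>0$.

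Multiplying by $\lambda$ and rearranging, we get
$$2\tau\,\lambda\ln(1/\lambda)\le(\pi\sqrt8+0.3)R.$$

We claim that $\lambda\ln(1/\lambda)\ge(1-\theta)/e$. If $\theta\le1/e$, the left side equals $1/e$. Otherwise it equals $\theta\ln(1/\theta)\ge\theta(1-\theta)\ge(1-\theta)/e$. It follows that
$$\tau(1-\theta)\le\frac e2(\pi\sqrt8+0.3)R<13R,$$
which is Part 1.

Part 2 is immediate when $\theta\ge1$. When $\theta<1$, Part 1 gives $1/R-\sqrt\epsilon=(1-\theta)/R\le13/\tau$. Finally,
$$\tau\ge\sum_{j=1}^k\frac1{g+j}\ge\ln\Big(1+\frac k{g+1}\Big).\qquad∎$$

Taking $p=q=2$ and $g=0$ gives one direction of the cube law.

**Corollary 4.6** (Cube law). *Suppose that Assumption 1.1 holds with $\|A\|_2,\|B\|_2\le1$ and $c_2<c_1^3$. Then*
$$k<\exp\Big(\frac{13}{c_1-\sqrt{c_2/c_1}}\Big).$$
*In particular, $k<e^{26/c_1}$ if $c_2\le c_1^3/4$.*

With no gap assumed, the theorem becomes an intermediate value statement for sumsets.

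**Corollary 4.7** (Popular sums). *Let $X,Y\subset\mathbb Z$ be finite and non-empty, let $N=\sqrt{|X||Y|}$, and let $0<\alpha\le1$. Suppose that $k\ge1$ integers have at least $\alpha N$ representations as $x+y$ with $x\in X$ and $y\in Y$. Then more than $e^{-26/\alpha}k-1$ integers have strictly between $\alpha^3N/4$ and $\alpha N$ representations.*

*Proof.* Apply Part 2 of Theorem 4.5 to $\mathbf 1_X$ and $\mathbf 1_Y$, with $p=q=2$, $c_1=\alpha N$ and $c_2=\alpha^3N/4$. It gives $1+k/(g+1)\le e^{26/\alpha}$. ∎

## 5 Sharpness of the bound

The bound of Section 4 has two terms. In this section we construct instances that match each of them, and we find the leading constant when there is no noise.

**Theorem 5.1** (Formal version of Theorem 3.5). *For every $k\ge1$ the following hold.*

1. *For $0\le\epsilon<1$,*
$$\frac1{\sqrt\epsilon+13/\ln(k+1)}\le\Gamma(k,\epsilon)\le\min\Big\{\epsilon^{-1/2},\ \frac2\pi\ln k+3\Big\}.$$
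2. *$\Gamma(k,0)\ge\frac2\pi\ln k-\frac12$.*
3. *If $0<c_1<1$ and $c_1^3\le c_2<c_1$, then Assumption 1.1 holds for some $n$ and some $A,B$ with $\|A\|_2,\|B\|_2\le1$.*

*Proof.* The lower bound in Part 1 is Theorem 4.5 with $p=q=2$ and $g=0$. For $\epsilon>0$, the first upper bound follows from Lemma 5.2 with $A=\mathbf 1_X/|X|$ and $B=\mathbf 1_Y$. The second upper bound is Lemma 5.3. Part 2 is Lemma 5.4.

For Part 3, apply Lemma 5.2 with $\epsilon=c_1^2$. Take $A=\mathbf 1_X/\sqrt{|X|}$ and $B=c_1\mathbf 1_Y/\sqrt{|X|}$. Both norms are at most $1$. Exactly $k$ entries of $A\star B$ equal $c_1$, and the others are at most $c_1^3$. ∎

Two of the constructions below use finite sets $X,Y\subset\mathbb Z^d$. For a large integer $D$, the additive map $v\mapsto\sum_iv_iD^{i}$ is injective on $X$, on $Y$ and on $X+Y$. It therefore moves such an example into $\mathbb Z$ without changing any representation count.

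The threshold is attained by two consecutive layers of a lattice simplex. Simplices are a familiar source of examples for sums and differences [HRY99].

**Lemma 5.2** (Arbitrarily many heavy indices at the threshold). *Let $k\ge1$ and $0<\epsilon<1$. There are finite sets $X,Y\subset\mathbb Z$ with $|Y|<|X|/\epsilon$ such that $\mathbf 1_X\star\mathbf 1_Y$ has exactly $k$ entries equal to $|X|$ and all other entries at most $\epsilon|X|$.*

*Proof.* For $k=1$ take $X=Y=\{0\}$. Now let $k\ge2$, and put
$$L_t:=\Big\{v\in\mathbb Z_{\ge0}^k:\sum_iv_i=t\Big\}.$$
Then $|L_t|=\binom{t+k-1}{k-1}$ for $t\ge0$, and $L_t$ is empty for $t<0$. In particular, $|L_{t-1}|/|L_t|=t/(t+k-1)$ for $t\ge0$. This ratio increases from $0$ towards $1$.

Let $t\ge0$ be the largest integer for which the ratio is at most $\epsilon$. Take $X=-L_t$ and $Y=L_{t+1}$. Maximality of $t$ gives $|X|/|Y|>\epsilon$.

A point $u$ has no representation unless $\sum_iu_i=1$. In that case, its representations correspond to the $v\in L_t$ with $v+u\ge0$ coordinatewise. There are $|L_{t-m}|$ of these, where $m=\sum_i\max\{0,-u_i\}$.

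If $m=0$, then $u$ is one of the $k$ standard basis vectors and has $|L_t|=|X|$ representations. If $m\ge1$, then $u$ has at most $|L_{t-1}|\le\epsilon|X|$ representations. ∎

Example 3.3 is the case $k=3$, $t=1$. With $c_1=|X|$, these sets have $R^2=|Y|/|X|<1/\epsilon$ for every choice of $q$. So the term $\sqrt{c_2/c_1}$ in Theorem 4.5 cannot be multiplied by a constant smaller than $1$, for any of the allowed pairs of norms.

The logarithmic term is attained by a discrete arcsine profile. Its continuous version appears in [BS20].

**Lemma 5.3** (Exponentially many heavy indices without noise). *For every $k\ge1$ there are non-negative $A,B$ with $\|A\|_2\|B\|_2\le\frac2\pi\ln k+3$ such that $A\star B$ has exactly $k$ non-zero entries, each at least $1$.*

*Proof.* Let $\rho_j=4^{-j}\binom{2j}j$ be the coefficients of $(1-z)^{-1/2}$. Squaring the series gives $\sum_{j=0}^u\rho_j\rho_{u-j}=1$ for all $u\ge0$. Wallis' inequality gives $\rho_j^2\le1/(\pi j)$ for $j\ge1$.

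Let $m=\lfloor(k-1)/2\rfloor$ and $m'=\lceil(k-1)/2\rceil$. Define
$$A(j)=\max\{\rho_j,\rho_{m-j}\}\quad(0\le j\le m),\qquad B(j)=\max\{\rho_j,\rho_{m'-j}\}\quad(0\le j\le m'),$$
with all other entries zero.

The convolution is supported on $\{0,\dots,k-1\}$ and is symmetric under $u\mapsto k-1-u$. For $0\le u\le m$, its entry at $u$ is at least $\sum_{j=0}^u\rho_j\rho_{u-j}=1$. By symmetry, all $k$ entries are at least $1$. Finally, each of $\|A\|_2^2$ and $\|B\|_2^2$ is at most
$$2\sum_{j=0}^{k}\rho_j^2\le2+\frac2\pi(1+\ln k)\le\frac2\pi\ln k+3.\qquad∎$$

The next lemma shows that, without noise, no choice of supports improves the constant $2/\pi$.

**Lemma 5.4** (The noiseless constant). *Let $A,B$ be non-negative. If $A\star B$ has exactly $k\ge1$ non-zero entries, each at least $1$, then $\|A\|_2\|B\|_2\ge\frac2\pi\ln k-\frac12$.*

*Proof.* For $x,y>0$ define
$$\omega(x,y):=\frac1{(x+y)\sin(\pi x/(x+y))}.$$
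This function is symmetric in $x$ and $y$. It decreases in $y$, because $(\sin t)/t$ decreases on $(0,\pi)$. By symmetry it also decreases in $x$. From $\sin t\le t$ we get $\omega(x,y)\ge1/(\pi\min\{x,y\})$.

Let $a_1<\dots<a_\alpha$ and $b_1<\dots<b_\beta$ be the supports of $A$ and $B$, and put $N=\alpha+\beta$. By non-negativity, the support $s_1<\dots<s_k$ of $A\star B$ consists of all the sums $a_i+b_j$.

Suppose that $a_i+b_j=s_r$, and let $u=i+j-1$. Raising one subscript at a time gives an increasing chain of $u$ sums from $a_1+b_1$ to $s_r$. It also gives an increasing chain of $N-u$ sums from $s_r$ to $a_\alpha+b_\beta$. Thus $r\ge u$ and $k+1-r\ge N-u$, and so
$$\omega(r,k+1-r)\le\omega(u,N-u).\tag{7}$$

We conclude that
$$
\begin{aligned}
\|A\|_2\|B\|_2&\ge\sum_{i,j}A(a_i)B(b_j)\,\omega(i+j-1,\,N-i-j+1)\\
&\ge\sum_{r=1}^k(A\star B)(s_r)\,\omega(r,k+1-r)\\
&\ge\frac1\pi\sum_{r=1}^k\frac1{\min\{r,k+1-r\}}\\
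&\ge\frac2\pi\ln\frac{k+1}2,
\end{aligned}
$$
where the first step is Lemma 3.7, the second step is Eq. (7), the third step uses $(A\star B)(s_r)\ge1$ and the lower bound on $\omega$, and the last step uses $\sum_{r\le\lfloor k/2\rfloor}1/r\ge\ln(\lfloor k/2\rfloor+1)$. Since $\frac2\pi\ln2<\frac12$, the lemma follows. ∎

The vectors in Lemma 5.3 are weighted. If any positive amount of noise is allowed, sets achieve the same order of growth. So the exponential dependence on $1/\alpha$ in Corollary 4.7 is also necessary.

**Lemma 5.5** (The exponential bound is attained by sets). *Let $k=2^{h+1}-1$ for an integer $h\ge0$, and let $0<\epsilon<1$. There are a positive integer $T$ and sets $X,Y\subset\mathbb Z$ of size $4(h+1)T$ such that $\mathbf 1_X\star\mathbf 1_Y$ has exactly $k$ entries at least $T$ and all other entries at most $\epsilon T$.*

*Proof.* Let $T\ge2^h/\epsilon$ be a multiple of $2^h$, and let $I_j=\{0,\dots,2^j-1\}$. For $0\le j\le h$ and $\sigma\in\{0,1\}$, choose pairwise disjoint sets $E_{j,\sigma}$ of $2T/2^j$ standard basis vectors in $\mathbb Z^d$, for a large enough $d$. In $\mathbb Z\times\mathbb Z^d$ define
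$$X=\bigcup_{j,\sigma}I_j\times E_{j,\sigma},\qquad Y=\bigcup_{j,\sigma}\big(I_j+\sigma(2^{h+1}-2^{j+1})\big)\times(-E_{j,\sigma}).$$
Each set has $2(h+1)$ disjoint pieces of size $2T$.

A sum whose second component is $e-e'\ne0$ determines $e$ and $e'$. It therefore has at most $2^h\le\epsilon T$ representations.

The remaining sums are $(u,0)$ with $0\le u\le k-1$. Their representation counts are symmetric under $u\mapsto k-1-u$, which exchanges $\sigma=0$ and $\sigma=1$. For $u<2^h$, take the least $j\ge0$ with $u+1\le2^j$. The piece $(j,0)$ alone gives $(u+1)\cdot2T/2^j\ge T$ representations. ∎

## 6 Conclusion

The two promises in the definition of approximate sparsity are linked. For non-negative vectors of Euclidean norm at most $1$, an empty gap from $c_2$ to $c_1<1$ bounds the number of large entries of $A\star B$, in every dimension, exactly when $c_2<c_1^3$. The least norm product of an instance is $\Theta(c_1\min\{\ln(k+1),\sqrt{c_1/c_2}\})$.

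Two questions remain open. We determined the leading constant of $\Gamma(k,\epsilon)$ when $\epsilon=0$ and when $\sqrt\epsilon\ln k\to\infty$, but not in between. Also, Lemma 4.3 uses the order of $\mathbb Z$, and subgroups show that Theorem 4.5 fails for cyclic convolution in general. We do not know whether it holds, with another constant in place of $13$, modulo a prime when at most half of the entries are heavy.
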